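# A Two-Sided, Dimension-Free Test of Diversity from the Geometry of the Latent Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The class radius of Manoj (2018) can show that a generative model lacks diversity, but it cannot show that a model is diverse. We obtain both directions for models whose latent classes are convex. We introduce the *return radius* and prove that it determines the entropy of the generated classes up to a factor of 6. We then give a black-box test that estimates this entropy to additive error $\epsilon$ with $\mathrm{poly}(\log K,1/\epsilon)$ queries, where $K$ is the number of classes. The number of queries does not depend on the latent dimension, and the test tolerates a small departure from convexity. If a class may be a union of two convex sets, every test needs $\Omega(\sqrt K)$ queries.

## 1 Introduction

A deep generative model turns a Gaussian latent vector into an image. Sorting the images into classes cuts the latent space into regions, and the model is diverse when the Gaussian mass is spread over many of them. This is expensive to check from samples. With $K$ classes, the birthday paradox test of Arora et al. (2018) needs about $\sqrt K$ samples to see one collision. Estimating the entropy takes about $K/\log K$ samples (Valiant & Valiant (2011)).

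A generator offers more than samples, since we may evaluate it at latent vectors of our choice. Manoj (2018) proposed to exploit this through the *class radius*, the average distance from a latent vector to another class. He proved that a large class radius forces low diversity, and he asked for a computable statistic with which to compare models. As he noted, his one-sided bound cannot settle such a comparison.

No fast two-sided test exists for arbitrary classes, so some geometric structure is needed. We work with convexity, which is the shape of the classes in the optimal latent partitions of Milman & Neeman (2022) and Issenhuth et al. (2023). We show that **when the classes are convex, latent distances determine the entropy up to a constant factor, and a number of queries polylogarithmic in $K$ determines it to any fixed accuracy, in every latent dimension**. Applying known volume algorithms to the classes would cost a polynomial in the latent dimension. To our knowledge, ours is the first test whose query count is both independent of the dimension and polylogarithmic in $K$.

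Section 2 sets up the vocabulary. Section 3 presents the geometric bound, the test, and the lower bounds. Section 4 discusses open problems and earlier work, and the appendices contain the proofs.

## 2 Notation and Terms

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{TV}$ for total variation distance. Logarithms are natural.

**Definition 2.1 (Labeling and Classes).** *A generator $g:\mathbb R^d\to\mathcal I$ and a classifier $c:\mathcal I\to[K]$ define the* labeling *$\ell=c\circ g$, which we assume is Borel. Its* classes *are $K_i=\ell^{-1}(i)$, and its* class distribution *is $p_i=\gamma(K_i)$. A* query *is one evaluation of $\ell$.*

We measure diversity by the Shannon entropy $H(p)=\sum_ip_i\log(1/p_i)$ and the collision entropy $H_2(p)=-\log\|p\|_2^2$.

**Definition 2.2 (Convexity).** *A labeling is* convex *if all its classes are convex. It is* $\eta$-convex *if there is a convex labeling $\ell^*:\mathbb R^d\to[K]$, called a* witness, *such that*
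$$\mathbb P_{z\sim\gamma}\left[\ell(tz)\ne\ell^*(tz)\right]\le\eta\qquad\text{for every }t\in[1/2,1].$$

The parameter $t$ is the usual sampling temperature. The exceptional set is arbitrary, and its mass may be far larger than that of any one class.

**Example 2.1.** The following labelings of $z$ are convex, with ties broken by index: the nearest codeword in a codebook, the largest of $K$ affine scores, the leaf reached in a decision tree with affine tests, and the activation pattern of a ReLU network. Every distribution on $[K]$ arises from a convex labeling, by cutting a line into intervals. Convexity therefore does not help a test that sees only sampled labels.

**Definition 2.3 (Class Radius; Manoj (2018)).** *Let $r(z)$ be the distance from $z$ to the complement of its class. The* class radius *is $\mathbb E_{z\sim\gamma}[r(z)]$.*

**Example 2.2.** The class radius can rank convex models in the wrong order. Cutting $\mathbb R$ into $m$ intervals of equal mass gives entropy $\log m$ and class radius $O(\sqrt{\log m}/m)$. The orthants of $\mathbb R^k$ give entropy $k\log2$ and class radius $\Theta(1/k)$. For $k\approx\sqrt m$, the second model has the larger class radius and exponentially more entropy.

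The class radius asks how far a point must travel to leave its class. We instead move the point by noise and ask how far it must travel to get back.

**Definition 2.4 (Return Radius).** *Let $z,z'\sim\gamma$ be independent, and put $z_t=e^{-t}z+\sqrt{1-e^{-2t}}\,z'$. The* return radius *at noise level $t$ and the* return energy *are*
$$R(t)=\left(\mathbb E\left[\operatorname{dist}\left(z_t,K_{\ell(z)}\right)^2\right]\right)^{1/2},\qquad \mathcal R=\frac14\int_0^\infty\frac{R(t)^2}{t^2}\,dt.$$

## 3 Theory: Convex Classes Reveal Their Diversity

We begin with the two-sided geometric bound. We then build the test and describe what no test can do.

**Notation and Problem Setting** The generator is deterministic, and its latent vector has law $\gamma$. An algorithm knows $d$ and $K$ and accesses $\ell$ only through queries. We count exact real operations, and drawing a Gaussian or uniform number is one operation. Classes of probability zero are left out of sums.

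**Assumptions** Each statement names the convexity it needs. We make no assumption on the smoothness of $g$ or the thickness of the classes. A balance condition on $p$ is used only for the collision entropy.

**Theorem 3.1.** *Every labeling satisfies $\mathcal R\le H(p)$, and the constant $1$ is optimal. Every convex labeling satisfies*
$$\mathcal R\;\le\;H(p)\;\le\;\frac{4}{\log2}\,\mathcal R\;\le\;6\,\mathcal R.$$

*Proof.* See Theorem B.1. □

The first inequality supplies what the class radius lacks: **a large return energy proves that a model is diverse, whatever the shape of its classes**. The second says that this certificate loses only a constant factor for convex classes. Its proof rests on an inequality for the distance from $-z$ to the class of $z$ (Lemma B.2). That inequality uses the whole partition, since each class contributes an error term and these terms cancel in the sum.

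### 3.1 A Two-Sided Test of Model Diversity

To compare models of similar diversity, we need a small additive error. The first step is to remove the latent dimension.

Let $B_n$ be the unit ball of $\mathbb R^n$ and $\lambda$ the uniform distribution on it. Let $\Gamma\in\mathbb R^{d\times n}$ have independent standard Gaussian entries. The map $w\mapsto g(\Gamma w)$ is a generator with latent space $B_n$, and its class distribution is
$$q_i=\lambda\left(\{w:\Gamma w\in K_i\}\right).$$

**Theorem 3.2.** *For every convex labeling and every $n\ge4$,*
$$\mathbb E_\Gamma\left[\mathrm{TV}(p,q)\right]\le\frac{4\,(1+H(p))}{\sqrt n}.$$
*The threshold $n\approx H(p)^2$ is optimal. For the orthants of $\mathbb R^m$, the left side tends to $1$ when $m\to\infty$ and $n=o(m^2)$.*

*Proof.* See Theorem B.2. □

Thus a random section of dimension about $\log^2K$ preserves the probability of a typical class to small relative error, even when that probability is $1/K$. The class remains convex in the section, so a random walk can estimate its volume there. This gives our main algorithmic result.

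**Theorem 3.3.** *There are a universal constant $C$ and a randomized algorithm with the following property. The algorithm is given $h\ge2$ and $\epsilon\in(0,1/2]$. Suppose that $\ell$ is $(\epsilon/h)^C$-convex with a witness of entropy at most $h$. Using at most $(h/\epsilon)^C$ queries and $d\,(h/\epsilon)^C$ operations, the algorithm returns a label $I$ and a number $\hat p$ such that*
$$\mathrm{TV}(\mathrm{law}(I),p)\le\epsilon\qquad\text{and}\qquad\mathbb P\left[\,|\log\hat p-\log p_I|>\epsilon\,\right]\le\epsilon.$$

*Proof.* See Theorem B.3. □

The choice $h=2+\log K$ is always valid. Like the birthday paradox test, the algorithm computes $\hat p$ using only comparisons of whether two images have the same class.

**Corollary 3.4.** *Let $h=2+\log K$ and $\epsilon,\delta\in(0,1/2]$, and let $C$ be a large universal constant.*

1. *For every $(\epsilon/h)^C$-convex labeling, $(h/\epsilon)^C\log(1/\delta)$ queries suffice to estimate $H(p)$ within $\epsilon$ with probability $1-\delta$.*
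2. *If $\|p\|_\infty\le B\|p\|_2^2$ for a known $B$, the same holds for $H_2(p)$, with $Bh$ in place of $h$.*

*Proof.* Run the algorithm of Theorem 3.3 independently $N$ times with accuracy $\epsilon/(10N)$. Couple the runs with independent labels $J_1,\dots,J_N\sim p$. With probability at least $9/10$, every run $k$ satisfies $|\log\hat p_k-\log p_{J_k}|\le\epsilon/2$.

For $J\sim p$, the variable $\log(1/p_J)$ has mean $H(p)$. It exceeds $\log K+u$ with probability at most $e^{-u}$, so its second moment is at most $h^2$. Take $N=\lceil40h^2/\epsilon^2\rceil$. By Chebyshev's inequality, the average of the $\log(1/\hat p_k)$ is within $\epsilon$ of $H(p)$ with probability at least $4/5$.

Similarly, $p_J$ has mean $\|p\|_2^2$ and second moment at most $B\|p\|_2^4$. For $N=\lceil160B/\epsilon^2\rceil$, the average of the $\hat p_k$ is within a factor $e^{\epsilon}$ of $\|p\|_2^2$ with probability at least $4/5$.

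In both cases, take the median of $O(\log(1/\delta))$ repetitions. □

Given two such models whose entropies differ by more than $2\epsilon$, the test therefore tells us which is more diverse.

### 3.2 Limits of Any Test

**Theorem 3.5.** *Consider adaptive randomized tests that succeed with probability at least $2/3$.*

1. *Let $b\ge2$ and $M\ge1$ be integers with $\eta=Mb/K\le1$, and let $d=K$. Estimating $H(p)$ with error less than $\frac12\eta\log b$ requires $\Omega(\sqrt{K/b})$ queries, even for $\eta$-convex labelings whose classes are unions of at most $b$ convex sets.*
2. *Let $K$ be large, let $\epsilon\le1/3$, and let $d$ be large in terms of $K$ and $\epsilon$. Estimating $H(p)$ within $\epsilon$ requires $\Omega(\epsilon^{-2}\log^2K)$ queries, even for convex labelings.*

*Proof.* See Theorem B.4. □

Taking $b=2$ shows that two convex pieces per class already restore the birthday barrier. Taking $b\approx\sqrt K$ shows that, for fixed $\epsilon$, a polylogarithmic test can tolerate only $\eta=O(\epsilon/\log K)$. Thus both the cost and the tolerance in the first part of Corollary 3.4 have the right dependence on $\log K$, up to the exponent.

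### 3.3 Connection to Targeted Attacks and Regularization

The class radius is the average size of the smallest *untargeted* latent attack (Fawzi et al. (2018)). The return radius measures the smallest *targeted* attack, where the target is the label held before noise was added. Example 2.2 shows that the average untargeted distance does not determine entropy. Theorem 3.1 shows that, for convex classes, the targeted distances do so up to a constant factor.

Manoj (2018) also suggested using the class radius as a regularizer. By Example 2.2, a small class radius guarantees little diversity. A model with return energy $\mathcal R$, on the other hand, must have entropy at least $\mathcal R$.

## 4 Conclusion

For convex latent classes, the relation between geometry and diversity runs in both directions. The return radius determines entropy up to a universal factor. Random sections then give a test whose query count is polylogarithmic in the number of classes and independent of the dimension.

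**Future Work** Our exponent $C$ is large, and we have run no experiments. We do not claim that trained networks meet our convexity tolerance, so a practical version of the test remains open. We also do not know whether closeness to convexity at the single temperature $t=1$ suffices, or what the best upper constant in Theorem 3.1 is.

**Related Work** The question comes from Manoj (2018), who builds on Fawzi et al. (2018). Tanielian et al. (2020) and Issenhuth et al. (2023) apply isoperimetry to the precision of generators, the latter through the multi-bubble theorem of Milman & Neeman (2022). These isoperimetric bounds show that many classes force a large boundary. They do not bound diversity from below. Issenhuth et al. also measure how convex trained latent classes are, and find them much closer to convex on MNIST than on CIFAR-100.

The first inequality of Theorem 3.1 combines the method of Otto & Villani (2000) with Hardy's inequality. Describing an energy by the displacement along its gradient flow goes back to Brézis (1973), and for entropy that displacement is a Wasserstein distance (Ambrosio et al. (2008)). Our contribution is that, for a convex partition, nearest-point distances can replace transport distances. The dilation derivative in Lemma B.2 also underlies the convex influences of De et al. (2022).

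Klartag & Regev (2011) used hypercontractivity to show that random subspaces sample small subsets of the sphere accurately, and Lemma B.5 follows their idea. Related Gaussian dimension reductions, with additive error, appear in Ghazi et al. (2018) and Chattopadhyay et al. (2019). Restricting to a sphere loses convexity, so we restrict to a solid ball. Lemma B.4, a weak form of a dilation inequality of Sudakov & Tsirelson (1978), shows that a typical class loses little mass in this step. Because the classes form a partition, a typical class also gains little.

Our volume routine follows the multiphase method of Dyer et al. (1991) and Kannan et al. (1997). Used directly, that method and its successors (Lovász & Vempala (2006); Cousins & Vempala (2014)) cost a polynomial in $d$. We choose the phases so that errors in the labels average out over the classes. Wu et al. (2017) estimate likelihoods of generative models empirically by annealing. The step from samples with known probabilities to entropy is due to Batu et al. (2005); see also Canonne & Rubinfeld (2014).

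## A Gaussian Noise and Random Walks: The Tools We Borrow

**Fact A.1 (Bakry et al. (2014); Otto & Villani (2000)).** *Let $f$ be a bounded probability density with respect to $\gamma$. Put*
$$f_t(y)=\mathbb E_{W\sim\gamma}\left[f\left(e^{-t}y+\sqrt{1-e^{-2t}}\,W\right)\right],\qquad F_f(t)=\int\frac{\|\nabla f_t\|^2}{f_t}\,d\gamma.$$
*If $z\sim f\gamma$, then $z_t\sim f_t\gamma$. The function $e^{2t}F_f(t)$ is nonincreasing. With $W_2$ denoting the quadratic Wasserstein distance,*
$$\int_0^\infty F_f(t)\,dt=\int f\log f\,d\gamma,\qquad W_2(f\gamma,f_t\gamma)\le\int_0^t\sqrt{F_f(s)}\,ds.$$

**Fact A.2 (Hypercontractivity; O'Donnell (2014), Chapter 11).** *Let $f:\mathbb R^d\to[0,1]$ have Gaussian mean $a$. Let $S(\rho)=\mathbb E[f(x)f(y)]$ for $\rho$-correlated standard Gaussian vectors $x,y$. Then $S(\rho)=\sum_{j\ge0}c_j\rho^j$ with $c_j\ge0$ and $c_0=a^2$. For $0\le\rho\le1$, we have $S(\rho)\le a^{2/(1+\rho)}$.*

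**Fact A.3 (Kannan et al. (1995)).** *If the uniform distribution on a convex body $D\subset\mathbb R^n$ has mean zero and identity covariance, then $B_n\subseteq D\subseteq\sqrt{n(n+2)}\,B_n$.*

The *lazy ball walk* in $D$ with step size $\xi$ stays put with probability $1/2$. Otherwise it proposes a uniform point within distance $\xi$, and moves there if that point lies in $D$. The uniform distribution on $D$ is stationary.

**Fact A.4 (Lovász & Simonovits (1993); see Vempala (2005)).** *Given $n$, $\Delta\ge1$, $M\ge1$, and $\tau\in(0,1/2)$, one can compute a step size $\xi$ and a number $T\le\mathrm{poly}(n,\Delta,M,1/\tau)$ with the following property. Let a convex body $D\subset\mathbb R^n$ contain a unit ball and have diameter at most $\Delta$. Start the lazy ball walk from a density on $D$ bounded by $M/\mathrm{vol}(D)$. After $T$ steps, its law is within total variation distance $\tau$ of uniform.*

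## B Proofs

We prove the lemmas first and then assemble the theorems. Lemmas B.1–B.3 lead to Theorem 3.1, Lemmas B.4 and B.5 to Theorem 3.2, and Lemma B.6 to Theorem 3.3.

### B.1 Lemmas

Let $m_i=\mathbb E[z\mid z\in K_i]$. With $f^i=\mathbb 1_{K_i}/p_i$, define $F(t)=\sum_ip_iF_{f^i}(t)$.

**Lemma B.1.** *For every labeling, $e^{2t}F(t)$ is nonincreasing, and*
$$\int_0^\infty F(t)\,dt=H(p),\qquad R(t)\le\int_0^t\sqrt{F(s)}\,ds.$$

*Proof.* The first two claims follow from Fact A.1, since $\int f^i\log f^i\,d\gamma=\log(1/p_i)$. The measure $f^i\gamma$ is concentrated on $K_i$, so
$$\mathbb E\left[\operatorname{dist}(z_t,K_i)^2\mid z\in K_i\right]\le W_2(f^i\gamma,f^i_t\gamma)^2\le\left(\int_0^t\sqrt{F_{f^i}(s)}\,ds\right)^2.$$
Average over $i\sim p$ and apply Minkowski's integral inequality. □

**Lemma B.2 (Antipodal Inequality).** *Every convex labeling satisfies*
$$\mathbb E\left[\operatorname{dist}(-z,K_{\ell(z)})^2\right]\ge\sum_ip_i\|m_i\|^2.$$

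*Proof.* Fix $i$ and $a\in K_i$, and let $\varphi$ be the Gaussian density. By convexity, the sets $a+s(K_i-a)$ increase with $s>0$. Their measures are
$$\int_{K_i}s^d\,\varphi(a+s(x-a))\,dx.$$
The derivative at $s=1$ is therefore nonnegative:
$$\int_{K_i}\left(d-\langle x,x-a\rangle\right)d\gamma(x)\ge0.$$
Equivalently, $\langle a,m_i\rangle\ge e_i$, where $e_i=\mathbb E[\|z\|^2\mid z\in K_i]-d$. Hence, for every $z$,
$$\|m_i\|\,\|a+z\|\ge\langle a+z,m_i\rangle\ge e_i+\langle z,m_i\rangle.$$
Take the infimum over $a\in K_i$, set $i=\ell(z)$, and average over $z$. Since the classes partition the space, $\sum_ip_ie_i=\mathbb E\|z\|^2-d=0$. We obtain
$$\mathbb E\left[\|m_{\ell(z)}\|\operatorname{dist}(-z,K_{\ell(z)})\right]\ge\sum_ip_i\|m_i\|^2=\mathbb E\|m_{\ell(z)}\|^2.$$
The Cauchy–Schwarz inequality finishes the proof. □

**Lemma B.3.** *Let $\ell$ be convex and $0<\theta<\pi/4$. Define $s$ and $t$ by $e^{-s}=\cos\theta$ and $e^{-t}=\cos2\theta$. Then*
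$$R(t)^2\ge\sin^4\theta\cdot e^{2s}F(s).$$

*Proof.* Put $Y=\cos\theta\,z+\sin\theta\,z'$ and $W=\sin\theta\,z-\cos\theta\,z'$. These are independent standard Gaussian vectors, and
$$z=\cos\theta\,Y+\sin\theta\,W,\qquad z_t=\cos\theta\,Y-\sin\theta\,W.$$
Condition on $Y=y$. The sets $A_i=(K_i-\cos\theta\,y)/\sin\theta$ form a convex partition. We have $z\in K_i$ exactly when $W\in A_i$, and
$$\operatorname{dist}(z_t,K_i)=\sin\theta\operatorname{dist}(-W,A_i).$$
Lemma B.2, applied to this partition, gives
$$\mathbb E\left[\operatorname{dist}(z_t,K_{\ell(z)})^2\mid Y=y\right]\ge\sin^2\theta\sum_i\frac{\|\mathbb E[W\mathbb 1_{A_i}(W)]\|^2}{\gamma(A_i)}.$$
Now $\gamma(A_i)=p_if^i_s(y)$, and differentiating the Gaussian kernel gives
$$p_i\nabla f^i_s(y)=\cot\theta\,\mathbb E[W\mathbb 1_{A_i}(W)].$$
Averaging over $y$ yields $R(t)^2\ge\sin^2\theta\tan^2\theta\,F(s)$, which is the claim. □

**Lemma B.4.** *If $A$ is convex and $s\ge1$, then $\gamma(sA)\ge\gamma(A)^{s^2}$.*

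*Proof.* Assume $\gamma(A)>0$, and let $m\in A$ be the Gaussian barycenter of $A$. Jensen's inequality gives
$$e^{\|m\|^2/2}=\mathbb E\,e^{\langle m,z\rangle}\ge\gamma(A)\,e^{\|m\|^2},$$
so $e^{-\|m\|^2/2}\ge\gamma(A)$. By convexity, $sA\supseteq A+v$ for $v=(s-1)m$. A second use of Jensen's inequality gives
$$\gamma(sA)\ge\int_Ae^{-\langle v,x\rangle-\|v\|^2/2}\,d\gamma(x)\ge\gamma(A)\,e^{-(s^2-1)\|m\|^2/2}\ge\gamma(A)^{s^2}.\qquad\square$$

**Lemma B.5.** *Let $A$ be a Borel set with $\gamma(A)>0$. Put $X=\lambda(\{w:\Gamma w\in A\})$ and $a=\mathbb E X$. Then*
$$\mathbb E\,(a-X)_+\le\frac{2a\,(1+\log(1/a))}{\sqrt n}.$$

*Proof.* Put $L=1+\log(1/a)$. The claim is trivial if $L>\sqrt n/2$, so assume otherwise.

Define $f(x)=\mathbb P_{w\sim\lambda}[\,\|w\|x\in A\,]$. Then $X=\mathbb E_uf(\Gamma u)$ for $u$ uniform on the unit sphere, and $f$ has Gaussian mean $a$. For unit vectors $u,u'$, the Gaussian vectors $\Gamma u$ and $\Gamma u'$ have correlation $\rho=\langle u,u'\rangle$. When $u,u'$ are independent and uniform, $\rho$ is symmetric. In the notation of Fact A.2, it follows that
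$$\operatorname{Var}X=\mathbb E\,V(\rho),\qquad V(\rho)=\sum_{j\ge1}c_{2j}\rho^{2j}.$$

Fact A.2 gives $V(\rho)\le a^2e^{2L|\rho|}$. Also, $V(\rho)/\rho^2$ is nondecreasing in $|\rho|$. Treating $|\rho|\le1/L$ and $|\rho|>1/L$ separately, we get
$$V(\rho)\le a^2L^2\rho^2\left(e^2+e^{2L|\rho|}\right).$$

The even moments of $\rho$ are at most those of $\mathcal N(0,1/n)$. In particular, $\mathbb E\rho^2=1/n$, $\mathbb E\rho^4\le3/n^2$, and $\mathbb Ee^{4L|\rho|}\le2e^{8L^2/n}\le2e^2$. By Cauchy–Schwarz,
$$\operatorname{Var}X\le\frac{a^2L^2}{n}\left(e^2+\sqrt6\,e\right)\le\frac{16a^2L^2}{n}.$$
Finally, $\mathbb E(a-X)_+=\frac12\mathbb E|X-a|\le\frac12\sqrt{\operatorname{Var}X}$. □

**Lemma B.6 (Volume Estimation with Incorrect Labels).** *Given $n$, $\Lambda\ge1$, and $\kappa\in(0,1/2]$, there are a number $P\le\mathrm{poly}(n,\Lambda,1/\kappa)$ and an algorithm with the following property. Let $\ell_0$ be a labeling of $B_n$ with convex classes $C_i$, and put $q_i=\lambda(C_i)$. Let $\ell_1$ be a Borel labeling with $\lambda(\ell_1\ne\ell_0)=\beta$. On input $w\sim\lambda$, the algorithm uses at most $P$ operations and queries to $\ell_1$, and returns $\hat q$ such that*
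$$\mathbb P\left[q_{\ell_0(w)}\ge e^{-\Lambda}\ \text{ and }\ |\log\hat q-\log q_{\ell_0(w)}|>\kappa\right]\le\kappa+P\beta.$$

*Proof.* Let $b$ be the least integer with $2^{1-b}n^{3/2}e^\Lambda\le\kappa/4$. Put $L=nb$ and $a=\kappa/(4L)$.

Starting from $Q_0=[-1,1]^n$, bisect the coordinates in cyclic order, always keeping the half that contains $w$. This gives boxes $Q_0\supset\dots\supset Q_L$, the last of diameter $2^{1-b}\sqrt n$. Write
$$i=\ell_0(w),\qquad D_j=C_i\cap Q_j,\qquad\alpha_j=\frac{\mathrm{vol}(D_{j+1})}{\mathrm{vol}(D_j)}.$$
The parameters $N,T,\xi$ of the following algorithm are chosen in Step 2.

> **Algorithm B.1**
>
> Draw $(L+1)N$ independent uniform points from $Q_L$. For $j=L,L-1,\dots,0$:
>
> 1. Remove the first $N$ remaining points, and compute their empirical covariance $\hat\Sigma_j$. If $j<L$, let $\hat\alpha_j$ be the fraction of them that lie in $Q_{j+1}$.
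> 2. If $j>0$, move each remaining point by $T$ steps of an independent lazy ball walk with step size $\xi$, in the coordinates $x\mapsto2\hat\Sigma_j^{-1/2}x$. Accept a proposal $x$ when $x\in B_n\cap Q_{j-1}$ and $\ell_1(x)=\ell_1(w)$.
>
> Return $\hat q=\mathrm{vol}(Q_L)\big/\big(\mathrm{vol}(B_n)\prod_{j<L}\hat\alpha_j\big)$. If any step is undefined, return $1$.

*Step 1: Most inputs are good.* Call $w$ *good* if $Q_L\subseteq C_i$ and $\alpha_j\ge a$ for all $j<L$.

Every convex subset of $B_n$ has surface area at most $n\,\mathrm{vol}(B_n)$. Apply this to the inner parallel bodies of $C_i$. By the coarea formula, the points of $C_i$ within distance $u$ of its boundary have $\lambda$-measure at most $nu$. Conditional on a class with $q_i\ge e^{-\Lambda}$, the event $Q_L\not\subseteq C_i$ therefore has probability at most $\kappa/4$.

Conditional on $i$ and $Q_j$, the point $w$ is uniform on $D_j$. Thus $\mathbb P[\alpha_j<a]\le a$. Altogether, the probability that $q_i\ge e^{-\Lambda}$ and $w$ is not good is at most $\kappa/2$.

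*Step 2: An idealized run succeeds.* Fix a good $w$. In the idealized run, we answer queries with $\ell_0$. After the walks at stage $j$, we also replace their endpoints by independent uniform points of $D_{j-1}$, through a coupling specified below. Since $Q_L=D_L$, the points at the start of each stage $j$ are independent and uniform on $D_j$.

Let $\Sigma_j$ be the covariance of the uniform distribution on $D_j$. Call stage $j$ *accurate* if
$$\tfrac14\Sigma_j\preceq\hat\Sigma_j\preceq4\Sigma_j\qquad\text{and, when }j<L,\qquad|\hat\alpha_j-\alpha_j|\le\frac{a\kappa}{2L}.$$
In coordinates where $D_j$ has mean zero and identity covariance, its points have norm less than $n+1$ by Fact A.3. Hoeffding's inequality, applied entrywise, therefore gives $N\le\mathrm{poly}(n,L,1/\kappa)$ such that all stages are accurate except with probability $\kappa/4$. We halt the idealized run at an inaccurate stage.

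If all stages are accurate, then $|\log(\hat\alpha_j/\alpha_j)|\le\kappa/L$ for each $j<L$. Since $\mathrm{vol}(C_i)=\mathrm{vol}(Q_L)/\prod_j\alpha_j$, this gives $|\log\hat q-\log q_i|\le\kappa$.

We next show that the walks mix. Keep the coordinates in which $D_j$ has mean zero and identity covariance, and let $x\in D_{j-1}$. For $0\le s\le1/(n+1)$, the set $(1-s)D_j+sx$ lies in $D_{j-1}$ and has volume at least $\mathrm{vol}(D_j)/e$. It also lies in the open ball of radius $n+1$ about $sx$. Values of $s$ spaced by $2(n+1)/\|x\|$ thus give at least $\|x\|/(2(n+1)^2)$ disjoint sets. As $\mathrm{vol}(D_{j-1})\le\mathrm{vol}(D_j)/a$, we conclude that
$$\|x\|\le2e(n+1)^2/a.$$

After an accurate stage, $D_{j-1}$ therefore contains a unit ball and has diameter at most $44(n+1)^2/a$ in the coordinates of the walk. Conditional on all removed points, the starting points are independent, with density at most $1/(a\,\mathrm{vol}(D_{j-1}))$.

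Choose $\xi$ and $T$ from Fact A.4 with this diameter, $M=1/a$, and $\tau=\kappa/(4L^2N)$. Conditional on the removed points, we can couple the endpoints with independent uniform points so that each changes with probability at most $\tau$. There are at most $L^2N$ walks. The probability that any replacement changes a point is therefore at most $\kappa/4$.

*Step 3: Incorrect labels are rarely seen.* Let $E_i=C_i\,\triangle\,\ell_1^{-1}(i)$, so that $\sum_i\lambda(E_i)\le2\beta$. Except with probability $\beta$, we have $\ell_1(w)=i$. In that case the two labelings give the same decision at stage $j$, unless the proposal lies in $E_i\cap Q_{j-1}$.

For good $w$, each position of an idealized walk at stage $j$ has density at most $1/(a\,\mathrm{vol}(D_{j-1}))$, because the uniform distribution is stationary. A proposal adds an independent increment, so its density obeys the same bound. It therefore lands in $E_i\cap Q_{j-1}$ with probability at most
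$$\frac{\mathrm{vol}(E_i\cap Q_{j-1})}{a\,\mathrm{vol}(C_i\cap Q_{j-1})}.$$

Now average over $w$. The event that $\ell_0(w)=i$ and $Q_{j-1}=Q$ has probability $\mathrm{vol}(C_i\cap Q)/\mathrm{vol}(B_n)$, which cancels the denominator. The average is at most
$$\frac1a\sum_i\sum_Q\lambda(E_i\cap Q)\le\frac{2\beta}{a}.$$

There are at most $L^2NT$ proposals. Outside the events counted in the three steps, the actual run equals a successful idealized run. The total failure probability is at most $\kappa+(1+2L^2NT/a)\beta$, and all parameters are polynomial in $n$, $\Lambda$, and $1/\kappa$. □

### B.2 Theorems

**Theorem B.1 (Theorem 3.1, restated).** *Every labeling satisfies $\mathcal R\le H(p)$, with optimal constant. Convex labelings also satisfy $H(p)\le4\mathcal R/\log2$.*

*Proof.* Lemma B.1 and Hardy's inequality give
$$4\mathcal R\le\int_0^\infty\left(\frac1t\int_0^t\sqrt{F(s)}\,ds\right)^2dt\le4\int_0^\infty F(t)\,dt=4H(p).$$

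Now suppose that the labeling is convex. For $\rho\in(-1,1)$, define $G(\rho)=e^{2s}F(s)$, where $e^{-2s}=(1+\rho)/2$. By Lemma B.1, $G$ is nondecreasing and $H(p)=\frac14\int_{-1}^1G(\rho)\,d\rho$. With $U=\int_0^1G(\rho)\,d\rho$, we thus have
$$G(0)\le U,\qquad4H(p)\le U+G(0).$$

Lemma B.3 with $\rho=\cos2\theta=e^{-t}$ says that $R(t)^2\ge(1-\rho)^2G(\rho)/4$. Hence
$$16\,\mathcal R\ge\int_0^1G(\rho)\,\omega(\rho)\,d\rho,\qquad\omega(\rho)=\frac{(1-\rho)^2}{\rho\log^2\rho}.$$
We have $\omega\ge1$, because $\sinh(t/2)\ge t/2$. Moreover,
$$\int_0^1\omega(\rho)\,d\rho=\int_0^\infty\frac{(1-e^{-t})^2}{t^2}\,dt=2\log2.$$
It follows that
$$16\,\mathcal R\ge U+(2\log2-1)\,G(0)\ge(\log2)\,(U+G(0))\ge4(\log2)\,H(p).$$

For optimality of the first inequality, cut $\mathbb R$ into $K$ intervals of equal mass. Fix $M$ and let $K\to\infty$. The intervals meeting $[-M,M]$ have length $O_M(1/K)$, and $(z_t-z)/\sqrt{2t}\to z'$ in $L^2$ as $t\to0$. Uniformly for $K^{-2}\log K\le t\le1/\log K$, we therefore have
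$$R(t)^2\ge(2-o(1))\,t\,\mathbb P[|z|\le M].$$
Integrating gives $\mathcal R\ge(1-o(1))\,\mathbb P[|z|\le M]\log K$. Since $H(p)=\log K$ and $M$ is arbitrary, $\mathcal R/H(p)\to1$. □

**Theorem B.2 (Theorem 3.2, restated).** *For convex labelings and $n\ge4$, we have $\mathbb E\,\mathrm{TV}(p,q)\le4(1+H(p))/\sqrt n$. For the orthants of $\mathbb R^m$, this expectation tends to $1$ when $m\to\infty$ and $n=o(m^2)$.*

*Proof.* Let $\bar q_i=\mathbb Eq_i$. For $w\sim\lambda$, put $s=1/\|w\|$, so that $\bar q_i=\mathbb E\,\gamma(sK_i)$ and $\mathbb Es^2=n/(n-2)$. Lemma B.4 gives
$$p_i-\bar q_i\le p_i\,\mathbb E\left[1-p_i^{\,s^2-1}\right]\le\frac{2}{n-2}\,p_i\log\frac1{p_i}.$$

Let $a_i=\min(p_i,\bar q_i)$. Then
$$(p_i-q_i)_+\le(p_i-a_i)+\frac{a_i}{\bar q_i}(\bar q_i-q_i)_+.$$
By Lemma B.5, the last term has expectation at most
$$\frac{2a_i(1+\log(1/\bar q_i))}{\sqrt n}\le\frac{2a_i(1+\log(1/a_i))}{\sqrt n}\le\frac{2p_i(1+\log(1/p_i))}{\sqrt n}.$$
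Here we used that $x(1+\log(1/x))$ increases on $(0,1]$. Both $p$ and $q$ are probability vectors, so
$$\mathbb E\,\mathrm{TV}(p,q)=\sum_i\mathbb E(p_i-q_i)_+\le\frac{2H(p)}{n-2}+\frac{2(1+H(p))}{\sqrt n}\le\frac{4(1+H(p))}{\sqrt n}.$$

For the orthants, a label is a sign vector $y\in\{\pm1\}^m$. Let $\Gamma_1,\dots,\Gamma_m$ be the rows of $\Gamma$, put $N=\binom m2$, and define
$$Z=\sum_{j<k}y_jy_k\operatorname{sign}\langle\Gamma_j,\Gamma_k\rangle.$$
If $y\sim p$ is independent of $\Gamma$, then $Z$ has mean $0$ and variance $N$.

Suppose instead that $y=\operatorname{sign}(\Gamma w)$. By rotation invariance we may fix $w$. The vectors $y_j\Gamma_j$ are then independent. Given $\Gamma_j$, Sheppard's formula shows that the $(j,k)$ term of $Z$ has mean $\frac2\pi\arcsin|\rho_j|$, where $\rho_j$ is the cosine of the angle between $\Gamma_j$ and $w$. This mean lies between $\frac2\pi|\rho_j|$ and $|\rho_j|$. Since $\mathbb E|\rho_j|\ge\sqrt{2/(\pi n)}$ and $\mathbb E\rho_j^2=1/n$,
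$$\mathbb EZ\ge\frac N{2\sqrt n},\qquad\operatorname{Var}Z\le N+\frac{2Nm}n.$$
Chebyshev's inequality at the threshold $N/(4\sqrt n)$, applied under both laws, gives $\mathbb E\,\mathrm{TV}(p,q)\ge1-32(n+m)/N$. □

**Theorem B.3 (Theorem 3.3, restated).** *Suppose that $\ell$ is $(\epsilon/h)^C$-convex with a witness of entropy at most $h$. Then $(h/\epsilon)^C$ queries and $d(h/\epsilon)^C$ operations suffice to produce $(I,\hat p)$ with $\mathrm{TV}(\mathrm{law}(I),p)\le\epsilon$ and $\mathbb P[|\log(\hat p/p_I)|>\epsilon]\le\epsilon$.*

*Proof.* Write $\eta=(\epsilon/h)^C$. Let $\ell^*$ be the witness and $p^*$ its class distribution, so that $\mathrm{TV}(p,p^*)\le\eta$. For a large universal constant $n_0$, set
$$\kappa=\epsilon/20,\qquad\Lambda=1+h/\kappa,\qquad n=n_0+\lceil64h^2/\kappa^4\rceil.$$

Draw $\Gamma$ and $w\sim\lambda$. Run Algorithm B.1 with $\ell_1(x)=\ell(\Gamma x)$, and return $I=\ell(\Gamma w)$ and $\hat p=\hat q$. This uses $\mathrm{poly}(h/\epsilon)$ queries, and forming each query takes $O(dn)$ operations.

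For the analysis, let $\ell_0(x)=\ell^*(\Gamma x)$. This is a convex labeling of $B_n$. Let $q$ be its class distribution and put $J=\ell_0(w)$, so that $J\sim q$ given $\Gamma$. Theorem 3.2 gives $\mathbb E\,\mathrm{TV}(p^*,q)\le\kappa^2$.

Given $w$, the vector $\Gamma w$ has the law of $\|w\|z$. Also, $\mathbb P[\|w\|<1/2]=2^{-n}$. Hence $\beta=\lambda(\ell_0\ne\ell_1)$ satisfies
$$\mathbb E\beta\le\eta+2^{-n}.$$
Since $\Lambda$ and $1/\kappa$ are at most $n$, the number $P\ge1$ in Lemma B.6 is bounded by a fixed power of $n$. Choosing first $n_0$ and then $C$ large ensures that $P(\eta+2^{-n})\le\kappa^2$.

We need one elementary bound. For any distribution $p'$, the inequality $|\log(q_i/p'_i)|>\kappa$ implies $|q_i-p'_i|\ge\kappa q_i/2$. Therefore
$$\mathbb P\left[\,|\log(q_J/p'_J)|>\kappa\,\right]\le\frac4\kappa\,\mathbb E\,\mathrm{TV}(p',q).$$
The possible failures and their probabilities are as follows.

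| Event | Probability at most | Reason |
|---|---|---|
| $I\ne J$ | $\kappa^2$ | bound on $\mathbb E\beta$ |
| $\lvert\log(q_J/p^*_J)\rvert>\kappa$ | $4\kappa$ | the bound above, with $p'=p^*$ |
| $\lvert\log(q_J/p_J)\rvert>\kappa$ | $8\kappa$ | the bound above, with $p'=p$ |
| $\log(1/p^*_J)>h/\kappa$ | $\kappa+\kappa^2$ | Markov's inequality under $p^*$ |
| $q_J\ge e^{-\Lambda}$ and $\lvert\log(\hat q/q_J)\rvert>\kappa$ | $\kappa+\kappa^2$ | Lemma B.6 |

These probabilities sum to less than $\epsilon$. If none of the events occurs, then $q_J\ge e^{-\Lambda}$, and so $|\log(\hat p/p_I)|\le2\kappa\le\epsilon$. Finally,
$$\mathrm{TV}(\mathrm{law}(I),p)\le\mathbb P[I\ne J]+\mathbb E\,\mathrm{TV}(q,p^*)+\mathrm{TV}(p^*,p)\le3\kappa^2\le\epsilon.\qquad\square$$

**Theorem B.4 (Theorem 3.5, restated).** *Under the respective hypotheses of Theorem 3.5, error less than $\frac12\eta\log b$ requires $\Omega(\sqrt{K/b})$ queries, and error $\epsilon$ for convex labelings requires $\Omega(\epsilon^{-2}\log^2K)$ queries.*

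*Proof.* *Part 1.* Divide $\mathbb R^K$ into $K$ convex cones according to the index of the largest coordinate. In the first model, each cone is a class. In the second, we choose $M$ disjoint groups of $b$ cones uniformly at random and merge each group. In both models, the classes receive distinct uniformly random labels.

The entropies are $\log K$ and $\log K-\eta\log b$. The second model is $\eta$-convex, as we see by splitting its groups again with the unused labels.

Generate the labels by assigning the next entry of a random permutation whenever a new class is queried. Fix this permutation and the randomness of a test that makes $T$ queries. Its run on the first model visits a fixed set of at most $T$ cones. Its run on the second model is identical unless two of these cones are merged, which has probability at most
$$\binom T2\frac{b-1}{K-1}.$$
A successful test distinguishes the models with advantage at least $1/3$. Hence $T=\Omega(\sqrt{K/b})$.

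*Part 2.* Assume $\log(K-1)\ge18$, and put $\delta=54\epsilon/\log(K-1)\le1$. Divide $\mathbb R$ into $(-\infty,1]$ and $K-1$ further intervals of equal standard Gaussian mass. Let $H(\sigma)$ be the entropy of this partition under $\mathcal N(0,\sigma^2)$, and let $\pi_\sigma<1/2$ be the mass of $(1,\infty)$. Then
$$H(\sigma)=h_{\mathrm{bin}}(\pi_\sigma)+\pi_\sigma\log(K-1)-\pi_\sigma D_\sigma.$$
Here $h_{\mathrm{bin}}$ is the binary entropy, and $D_\sigma$ is the relative entropy from uniform of the conditional distribution on the last $K-1$ intervals.

We have $D_1=0$. The chain rule and data processing give
$$\pi_{1+\delta}D_{1+\delta}\le\mathrm{KL}\left(\mathcal N(0,(1+\delta)^2)\,\|\,\mathcal N(0,1)\right)\le\delta^2.$$
Also, $\pi_{1+\delta}-\pi_1\ge\varphi(1)\delta/2\ge\delta/9$, and $h_{\mathrm{bin}}$ increases on $(0,1/2)$. Therefore
$$H(1+\delta)-H(1)\ge\frac{\delta\log(K-1)}9-\delta^2\ge3\epsilon.$$

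For $\sigma\in\{1,1+\delta\}$, draw $v\sim\mathcal N(0,\sigma^2I_d/d)$ and label $z$ by the interval containing $\langle v,z\rangle$. This labeling is convex and has entropy $H(\|v\|)$, which tends to $H(\sigma)$ in probability as $d\to\infty$. For large $d$, a successful test therefore distinguishes the two values of $\sigma$ with advantage at least $1/4$.

We may reveal $\langle v,x\rangle$ at each query $x$. By Gram–Schmidt, we may then assume that the queries are orthonormal. The $T$ answers are independent $\mathcal N(0,\sigma^2/d)$ variables, even when the queries are adaptive. The relative entropy between the two transcripts is thus at most $T\delta^2$. Pinsker's inequality gives
$$T\ge\frac1{8\delta^2}=\Omega\left(\epsilon^{-2}\log^2K\right).\qquad\square$$
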